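# Constant-Factor Bounds for Non-Linear Function Computation Broadcast with Independent Datasets and Sparse Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-linear function computation broadcast (NFCB), one message must let each of $K$ users compute a function of $N$ datasets, some of which the user already holds. Malak, Kumar and Deylam Salehi proved that the optimal rate $R^*$ is at most the Körner entropy $H_\kappa$ of the broadcast graph. For independent datasets we make this bound two-sided, with factors that do not depend on $K$, $N$, the alphabets or the demands. If each dataset is held by at most $d$ users, then $H_\kappa/(d+1)\le R^*\le H_\kappa$, and the constant is best possible for every $d$. If instead each user holds at most $m$ datasets, then $H_\kappa$ is at most $8^m$ times the genie-aided converse. For arbitrary sources, we give a grouping scheme that is never worse than the graph-based schemes. For $K$ independent uniform bits, one per user, there are Boolean demands on which it has rate $K/2$, which is optimal to within $O(\log K)$. On these demands the graph-based schemes need $K-O(\log K)$, and the single-letter bound of Unal and Wagner is at least $8K/15-O(\sqrt K)$. Finally, we prove that the regularized clique-entropy converse always equals the genie-aided bound, answering a question of Malak et al.

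**Index Terms.** Computation broadcast, graph entropy, clique entropy, side information, genie-aided bound.

## I. Introduction

A server in a caching or distributed computing system often addresses many clients at once. Each client stores part of the data and needs only a function of the whole. The least broadcast rate is unknown even when every demand is a single dataset. It is therefore useful to have computable bounds whose accuracy does not deteriorate as clients are added.

### A. Function Computation Broadcast and Known Results

*1) Index coding.* Here the datasets are independent and user $i$ demands $X_i$. Acyclic induced subgraphs give a converse [3], and constant-factor approximations are known for several graph classes [4], [5]. If each of $K$ equally large datasets is held by at most $d$ users, a greedy choice finds an acyclic set of size at least $K/(d+1)$. Uncoded transmission is then optimal within a factor $d+1$. This argument depends on the demands being independent datasets.

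*2) Linear computation broadcast.* The capacity is known for two users [6] and three users [7]. For any $K$, the capacity of generic symmetric instances is known within a factor two [8].

*3) General demands.* Ravi and Dey [9] solved several two-user cases. Sun and Jafar [6] observed that the entropies of the demands and side information do not determine the rate. NFCB is a special case of the Heegard–Berger problem [10], for which the strongest general single-letter achievable bound we know is due to Unal and Wagner [11]. They also give linear-programming converses.

The closest work is that of Malak, Kumar and Deylam Salehi [1]. Their Theorem 2 and Corollary 1 state that
$$R^*\le H^{\rm SI}\le H_\kappa, \tag{1}$$
where $H^{\rm SI}$ is a side-information-assisted graph entropy. They also give a genie-aided converse $R_{\rm G}$ and several multi-letter converses, and they study additive gaps for binary instances with three and four users. They leave open the gap for general $K$ and the single-letter evaluation of their clique-entropy converse. For arbitrary demands and arbitrary $K$, we know of no earlier guarantee for (1) beyond the elementary $H_\kappa\le KR^*$.

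### B. Contributions

- **A sharp converse to (1).** Theorem 2 gives a single-letter converse for every source. For independent datasets, each held by at most $d$ users, it yields
$$\frac{H_\kappa}{d+1}\le R^*\le H_\kappa .$$
In particular, if the datasets are independent and user $i$ holds $X_i$, graph entropy determines $R^*$ within a factor two, for all $K$ and all demands. Example 1 shows that $d+1$ cannot be lowered.
- **The gap to the genie-aided bound.** For independent datasets with at most $m$ per user, Theorem 4 gives $H_\kappa\le 8^mR_{\rm G}$, however many users share a dataset.
- **A better achievable rate.** Theorem 1 strengthens (1) for arbitrary sources. In Examples 1 and 2 it asymptotically attains the largest gain that Theorem 2 allows. In Example 2 it also improves on the bound of [11] by $\Omega(K)$ bits.
- **Clique entropy.** Theorem 3 shows that the regularized clique entropy equals $R_{\rm G}$ for every instance. Example 3 shows that our converse can be almost twice as large.

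### C. Organization

Section II gives the model. Sections III and IV treat achievability and converses. Section V bounds the gap to the genie-aided bound. Section VI contains the examples, and Section VII concludes.

**Notation.** Logarithms are binary and all alphabets are finite. We write $[n]=\{1,\dots,n\}$ and $X_B=(X_j)_{j\in B}$. The symbol at time $t$ is $X(t)$, and $X^t=(X(1),\dots,X(t))$. The binary entropy function is $h$.

## II. System Model

The sender observes $n$ i.i.d. copies of $X=(X_1,\dots,X_N)$, whose support is $\mathcal X$. User $i\in[K]$ holds $S_i=X_{A_i}$ and demands $f_i=f_i(X)$. Put $T_i=(S_i,f_i)$.

The sender broadcasts a function $M$ of $X^n$, and user $i$ estimates $f_i^n$ from $(M,S_i^n)$. A rate $R$ is achievable if there are codes with $H(M)\le nR+o(n)$ and vanishing block error probability. The infimum of the achievable rates is $R^*$.

**Definition 1 (Broadcast graph [1]).** Two points of $\mathcal X$ are adjacent in $G_{\rm B}$ if, for some $i$, they agree on $S_i$ and differ on $f_i$. The graph $G_{\rm B}^{(n)}$ on $\mathcal X^n$ is defined in the same way from $S_i^n$ and $f_i^n$.

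Say that a random variable $W$ *serves* user $i$ if $H(f_i\mid S_i,W)=0$. For a set $\mathcal J$ of users, let $\kappa(\mathcal J)$ be the minimum of $I(X;W)$ over all $W$ that serve every user in $\mathcal J$. The quantities in (1) are
$$H_\kappa=\kappa([K]),\qquad H^{\rm SI}=\min_{W\text{ serves all users}}\ \max_i I(X;W\mid S_i).$$

These agree with the independent-set definitions in [1], [2]. A random independent set containing $X$ serves all users. Conversely, if $W$ serves all users, then the support of $X$ given $W$ is an independent set and is a function of $W$. Taking two minimizers conditionally independent given $X$ yields Körner's subadditivity:
$$\kappa(\mathcal J\cup\mathcal J')\le\kappa(\mathcal J)+\kappa(\mathcal J'). \tag{2}$$

For a permutation $\pi$ of $[K]$, write $T_{\pi(<k)}=(T_{\pi(1)},\dots,T_{\pi(k-1)})$. The genie-aided bound [1], [6] is
$$R_{\rm G}=\max_\pi R_\pi,\qquad R_\pi=\sum_{k=1}^K H(f_{\pi(k)}\mid S_{\pi(k)},T_{\pi(<k)}).$$
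It satisfies $R_{\rm G}\le R^*$, because the chain rule and Fano's inequality give
$$H(M)\ge\sum_k I(M;f^n_{\pi(k)}\mid S^n_{\pi(k)},T^n_{\pi(<k)})\ge nR_\pi-o(n).$$

## III. Achievability

We first record a way to construct variables that serve users. It is a form of the functional representation lemma [14], used for two decoders in [13].

**Lemma 1.** Let $U$ and $(G_a,Y_a)$, $a\in[L]$, be functions of a random variable $Z$. There is a variable $V$ such that each $Y_a$ is a function of $(V,G_a)$ and
$$I(Z;V\mid U)\le\sum_a H(Y_a\mid G_a).$$
Consequently, every $U$ jointly distributed with $X$ satisfies
$$H_\kappa\le I(X;U)+\sum_{i=1}^K H(f_i\mid S_i,U). \tag{3}$$

*Proof.* Let $V_a$ be a table indexed by the values of $G_a$. Set $V_a(G_a)=Y_a$, and draw each other entry $V_a(g)$ from $P_{Y_a|G_a=g}$ with fresh randomness. Then $V_a$ is independent of $G_a$, so
$$I(Z;V_a)=I(G_a,Y_a;V_a)=H(Y_a\mid G_a).$$
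The tables are independent given $Z$. For $V=(V_a)_a$ we therefore have
$$I(Z;V\mid U)=H(V\mid U)-H(V\mid Z)\le\sum_a I(Z;V_a).$$

For (3), take $Z=(X,U)$, $G_i=(S_i,U)$ and $Y_i=f_i$. The variable $W=(U,V)$ serves all users. ∎

The next scheme lets the sender choose which source symbols are coded together. Covering by permutations goes back to Ahlswede [16]. The use of other coordinates as hints is borrowed from the parallel repetition counterexample of Feige and Verbitsky [17].

Let $\bar X=(X^{(1)},\dots,X^{(r)})$ be any coupling of $r$ copies of $X$. Let $\bar S_i$ and $\bar f_i$ be the corresponding $r$-tuples. Define
$$R^{(r)}=\inf\ \frac1r\Big[rH(X)-H(\bar X)+\max_i I(\bar X;W\mid\bar S_i)\Big],$$
where the infimum is over all couplings and all $W$ with $H(\bar f_i\mid\bar S_i,W)=0$ for every $i$.

**Theorem 1 (Grouping scheme).** For every NFCB instance and every $r\ge1$,
$$R^*\le R^{(r)}\le H^{\rm SI}\le H_\kappa .$$

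*Proof.* The last inequality holds because $S_i$ is a function of $X$. Independent copies of a minimizing pair $(X,W)$ give the middle one.

For the first inequality, fix $(\bar X,W)$ and $\delta\in(0,1/2)$. We use blocklength $rn$; at other blocklengths, fewer than $r$ extra symbols are sent uncoded. Let $k=\lfloor(1-\delta)n\rfloor$. Choose types $Q_k$ of length $k$ that converge to the law of $(\bar X,W)$ and are supported within its support. Every type mentioned below is a marginal of $Q_k$. Put
$$R_0=rH(X)-H(\bar X)+\delta,\qquad R_1=I(\bar X;W)+\delta,\qquad R_2=\max_iI(\bar X;W\mid \bar S_i)+2\delta .$$

*a) Codebook generation.* Independently draw $2^{kR_0}$ uniform $r$-tuples of permutations of $[k]$, and $2^{kR_1}$ uniform words from the type class of $W$. Assign the word indices independently and uniformly to $2^{kR_2}$ bins.

*b) Encoding.* Cut the source into $r$ segments of length $n$. With probability tending to one, segment $a$ contains a subsequence of length $k$ with the type prescribed for $X^{(a)}$. Send the unused positions and their symbols. This takes at most $rn(h(\delta)+\delta\log|\mathcal X|)+o(n)$ bits.

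A random tuple of permutations makes the $r$ subsequences independent and uniform on their type classes. It therefore gives them the prescribed joint type with probability $2^{-k(R_0-\delta+o(1))}$. With probability tending to one, some listed tuple succeeds. Send its index.

Each word has joint type $Q_k$ with the rearranged source with probability $2^{-k(R_1-\delta+o(1))}$. With probability tending to one, some word does. Send the bin index of the first such word.

*c) Decoding.* User $i$ applies the same selection and permutations to its side information. It finds the unique word in the bin that has the prescribed joint type with the result. It evaluates $\bar f_i$ letter by letter and undoes the permutations.

*d) Probability of error.* The expected number of words with that joint type is
$$2^{k(R_1-I(\bar S_i;W)+o(1))}\le2^{k(R_2-\delta+o(1))}.$$
Each word other than the chosen one lies in the transmitted bin with probability $2^{-kR_2}$. The average error probability thus vanishes, and so does that of some sequence of deterministic codebooks.

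The asymptotic rate is at most $(R_0+R_2)/r+h(\delta)+\delta\log|\mathcal X|$. Let $\delta\to0$. ∎

## IV. Converse Bounds

Our first converse treats the side information as a private message of rate $H(S_i)$ in a Gray–Wyner network [12]. Constraints of this kind appear for two complementary decoders in [13, Theorem 2]. Their use here is that they bound exactly the terms of the sum in (3).

Define
$$R_{\rm L}=\min\{I(X;U):\ H(T_i\mid U)\le H(S_i)\text{ for all }i\},$$
where $U$ takes at most $|\mathcal X|+K$ values. The choice $U=X$ is feasible. Let $\rho\in[0,K]$ be the least constant such that
$$\sum_i I(S_i;U)\le\rho\, I(X;U)\quad\text{for all }U.$$

**Theorem 2 (Two-sided graph entropy bound).** For every NFCB instance,
$$\frac{H_\kappa}{1+\rho}\le R_{\rm L}\le R^*\le H_\kappa .$$
If the datasets are independent and each belongs to at most $d$ of the sets $A_i$, then $\rho\le d$. In that case $H_\kappa/(d+1)\le R^*\le H_\kappa$.

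*Proof.* Take a sequence of codes of rate $R$ with vanishing error, and put $U_t=(M,X^{t-1})$. Since the source is memoryless,
$$\sum_t I(X(t);U_t)=I(X^n;M)\le nR+o(n).$$
Since $X^{t-1}$ determines $T_i^{t-1}$, Fano's inequality gives
$$\sum_tH(T_i(t)\mid U_t)\le H(T_i^n\mid M)\le H(S_i^n)+H(f_i^n\mid M,S_i^n)=nH(S_i)+o(n).$$

Let $\tau$ be an independent uniform time. The pair $X=X(\tau)$, $U=(U_\tau,\tau)$ has the source law as its first marginal, and
$$I(X;U)\le R+o(1),\qquad H(T_i\mid U)\le H(S_i)+o(1).$$
The support lemma [14] reduces $U$ to $|\mathcal X|+K$ values while preserving $P_X$, $H(X\mid U)$ and every $H(T_i\mid U)$. A convergent subsequence of these laws gives $R_{\rm L}\le R$. Hence $R_{\rm L}\le R^*$.

Now let $U$ attain $R_{\rm L}$. Its constraints can be written as
$$H(f_i\mid S_i,U)\le I(S_i;U). \tag{4}$$
By (3),
$$H_\kappa\le I(X;U)+\sum_iI(S_i;U)\le(1+\rho)R_{\rm L}.$$

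Finally, for independent datasets we use the standard argument for Shearer's inequality. Put $w_j=I(X_j;U,X_{[j-1]})$. Then $\sum_jw_j=I(X;U)$, and
$$I(S_i;U)=\sum_{j\in A_i}I(X_j;U,X_{A_i\cap[j-1]})\le\sum_{j\in A_i}w_j .$$
Summing over $i$ proves $\rho\le d$. ∎

We turn to the clique-entropy converse. The clique entropy $H_\omega(G,X)$ is the maximum of $H(X\mid C)$ over random cliques $C$ of $G$ that contain $X$ [15]. Theorems 4 and 5 and Lemma 1 of [1] give the lower bound $\limsup_n\frac1nH_\omega(G^{(n)}_{\rm B},X^n)$.

**Theorem 3 (Regularized clique entropy).** For every NFCB instance,
$$nR_{\rm G}\le H_\omega(G_{\rm B}^{(n)},X^n)\le nR_{\rm G}+O(\sqrt n),$$
where the implied constant depends on the instance.

*Proof.* *Lower bound.* Fix $\pi$. Apply Lemma 1 with $Z=X$ and constant $U$. Use the pairs $(G,Y)=(T_{\pi(<k)},S_{\pi(k)})$ for $k\in[K]$, together with $(T_{[K]},X)$. By the chain rule, $I(X;V)\le H(X)-R_\pi$.

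Let $C$ be the support of $X$ given $V$. Two distinct points of $C$ differ on some $T_{\pi(k)}$. For the first such $k$ they agree on $S_{\pi(k)}$, so they differ on $f_{\pi(k)}$. Thus $C$ is a clique, and $H(X\mid C)\ge H(X\mid V)\ge R_\pi$. Applying this argument to the source $X^n$ gives the lower bound.

*Upper bound.* Let $C=C_0$ be a random clique containing $X^n$. We construct a random permutation $\Pi$ and cliques $C_0\supseteq\dots\supseteq C_K$ containing $X^n$, such that $T^n_{\Pi(1)},\dots,T^n_{\Pi(k)}$ are constant on $C_k$.

At step $k$, let $y$ be the lexicographically first point of $C_{k-1}$. Some user not yet chosen has the same side information at $y$ and at $X^n$. This is clear if $y=X^n$. Otherwise, take a user responsible for the edge between them. It has not been chosen, since the demands of chosen users are constant on $C_{k-1}$. Let $\Pi(k)$ be the least unchosen user whose side information agrees at the two points. Let $C_k$ consist of the points of $C_{k-1}$ that agree with $X^n$ on $T^n_{\Pi(k)}$.

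The clique $C_K$ has no edges, so $C_K=\{X^n\}$. By induction, $C$, $\Pi$ and $f^n_{\Pi(1)},\dots,f^n_{\Pi(k-1)}$ determine $C_{k-1}$, $T^n_{\Pi(<k)}$ and $S^n_{\Pi(k)}$. With all $K$ demands they determine $X^n$. Therefore
$$H(X^n\mid C)\le\log K!+\sum_kH(f^n_{\Pi(k)}\mid\Pi,S^n_{\Pi(k)},T^n_{\Pi(<k)}).$$

For fixed $\pi$, define, using the source law,
$$\ell_\pi=-\sum_{t=1}^n\sum_{k=1}^K\log P\big(f_{\pi(k)}(t)\mid S_{\pi(k)}(t),T_{\pi(<k)}(t)\big).$$
Entropy is at most cross-entropy, so the sum of conditional entropies above is at most $\mathbb E\,\ell_\Pi$. Each $\ell_\pi$ is a sum of $n$ bounded i.i.d. variables and has mean $nR_\pi$. Hence
$$\mathbb E\,\ell_\Pi\le nR_{\rm G}+\sum_\pi\mathbb E|\ell_\pi-nR_\pi|=nR_{\rm G}+O(\sqrt n).\qquad∎$$

## V. Multiplicative Gap between the Achievable Rate and the Genie-Aided Bound

Theorem 2 is weak when many users hold the same dataset. We now allow this and limit the storage of each user instead.

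The proof combines three known devices: the random ordering behind the Caro–Wei bound [20], conditioning on a random subset as in information-theoretic de Finetti theorems [18], and the copy step of Zhang and Yeung [19].

**Theorem 4.** Suppose that the datasets are independent and $|A_i|\le m$ for all $i$, where $m\ge1$. Then, for arbitrary demands,
$$R_{\rm G}\le R^*\le H_\kappa\le\binom{2m}{m}(2^m+2)\,R_{\rm G}\le8^mR_{\rm G}.$$

*Proof.* For $B\subseteq[N]$, let $\mathcal J(B)=\{i:A_i\subseteq B\}$ and $F_B=(f_i)_{i\in\mathcal J(B)}$. For nonempty $C\subseteq B$, put
$$e(B,C)=H\big(F_B\mid X_B,(F_{B\setminus\{j\}})_{j\in C}\big).$$
This is the entropy of the demands with $C\subseteq A_i\subseteq B$, given $X_B$ and all other demands in $F_B$. In particular, $e(B,C)=0$ when $|C|>m$.

*Step 1: consequences of the genie-aided bound.* Order the datasets as $j_1,\dots,j_N$, and let $B_k=\{j_1,\dots,j_k\}$. We claim that
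$$\sum_ke(B_k,\{j_k\})\le R_{\rm G},\qquad H(F_B\mid X_B)\le R_{\rm G}\quad\text{for all }B. \tag{5}$$
For the first inequality, let $\pi$ list the users by the least $k\ge0$ with $A_i\subseteq B_k$. Expand each $e(B_k,\{j_k\})$ by the chain rule in this order. The term of each user conditions on at least as much as its term in $R_\pi$. The second inequality follows in the same way by listing $\mathcal J(B)$ first.

Let $\mathbf B_\theta$ contain each dataset independently with probability $\theta$, and set
$$\varphi(\theta)=\mathbb E\sum_{j\in\mathbf B_\theta}e(\mathbf B_\theta,\{j\}).$$
Order the datasets by independent uniform labels in $[0,1]$. Given that $j$ has label $\theta$, the prefix ending at $j$ has the law of $\mathbf B_\theta$ conditioned to contain $j$. Averaging (5) therefore gives
$$\int_0^1\frac{\varphi(\theta)}{\theta}\,d\theta\le R_{\rm G}.$$
Since $\int_0^{1/2}m2^m\theta^{m-1}d\theta=1$, we may fix $\theta\in(0,1/2]$ with
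$$\varphi(\theta)\le m(2\theta)^mR_{\rm G}. \tag{6}$$

*Step 2: serving the users that avoid $B$.* For every $B$ we show that
$$\kappa(\mathcal J(B^c))\le2R_{\rm G}+\sum_{\emptyset\ne C\subseteq B^c}e(B\cup C,C). \tag{7}$$
Let $U=(X_B,F_B)$ and $U'=(X_{B^c},F_{B^c})$. By independence and (5),
$$I(U;U')=H(U)+H(U')-H(X)=H(F_B\mid X_B)+H(F_{B^c}\mid X_{B^c})\le2R_{\rm G}.$$

Apply Lemma 1 with $Z=X$ and, for each nonempty $C\subseteq B^c$,
$$Y_C=F_{B\cup C},\qquad G_C=\big(X_{B\cup C},(F_{(B\cup C)\setminus\{j\}})_{j\in C}\big).$$
Then $I(X;V\mid U)$ is at most the sum in (7). Given $(U,V)$, a user $i\in\mathcal J(B^c)$ recovers $F_{B\cup C}$ for all $C\subseteq A_i$, by induction on $|C|$. Its demand is a component of $F_{B\cup A_i}$. So $(U,V)$ serves $\mathcal J(B^c)$.

Sending $U$ itself may be expensive, so we replace $(U,V)$ by a copy. Draw $W$ from the conditional law of $(U,V)$ given $U'$, with $X-U'-W$ a Markov chain. For $i\in\mathcal J(B^c)$, the pair $T_i$ is a function of $U'$. Hence $W$ also serves these users. Moreover,
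$$I(X;W)=I(U';U,V)\le I(U';U)+I(X;V\mid U).$$
This proves (7).

*Step 3: bounding the sum.* Fix $j\in B$. For each user with $j\in A_i\subseteq B$, put
$$v_i=H\big(f_i\mid X_B,F_{B\setminus\{j\}},(f_{i'})_{i'\in\mathcal J(B),\,i'<i}\big).$$
These numbers sum to $e(B,\{j\})$. If $j\in C\subseteq B$, the chain rule gives
$$e(B,C)\le\sum_{i:\,C\subseteq A_i\subseteq B}v_i.$$
Among the sets $C\ni j$ of size $k$, each user is counted at most $\binom{m-1}{k-1}$ times. Summing over $j$ and dividing by $k$, we obtain
$$\sum_{C\subseteq B,\ |C|=k}e(B,C)\le\frac1m\binom mk\sum_{j\in B}e(B,\{j\}). \tag{8}$$

Let $\lambda=(1-\theta)/\theta$. For disjoint $B$ and $C$ we have $\mathbb P(\mathbf B_\theta=B)=\lambda^{|C|}\,\mathbb P(\mathbf B_\theta=B\cup C)$. By (8) and (6),
$$\mathbb E\sum_{\emptyset\ne C\subseteq\mathbf B_\theta^c}e(\mathbf B_\theta\cup C,C)=\mathbb E\sum_{\emptyset\ne C\subseteq\mathbf B_\theta}\lambda^{|C|}e(\mathbf B_\theta,C)\le\frac{(1+\lambda)^m}{m}\varphi(\theta)\le2^mR_{\rm G}.$$
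With (7), this gives $\mathbb E\,\kappa(\mathcal J(\mathbf B_\theta^c))\le(2^m+2)R_{\rm G}$.

*Step 4: covering all users.* Independently give each dataset a uniform color in $[2m]$ and mark it with probability $2\theta$. For each $m$-element set $\Lambda$ of colors, let $B_\Lambda$ consist of the marked datasets whose color is outside $\Lambda$. Each $B_\Lambda$ has the law of $\mathbf B_\theta$.

Every $A_i$ uses at most $m$ colors, so it is disjoint from some $B_\Lambda$. By (2),
$$H_\kappa\le\sum_\Lambda\kappa(\mathcal J(B_\Lambda^c)).$$
Taking expectations proves the stated bound. Its simplified form follows from $\binom{2m}m\le4^m/2$ and $2^m+2\le2^{m+1}$. ∎

## VI. Examples

**Example 1 (The factor $d+1$ is sharp).** Let $d\ge1$ and let $q\ge d+1$ be a prime power. The datasets are independent: $X_0,\dots,X_d$ are uniform on $\mathbb F_q$, and a selector $Y$ is uniform on $\{0,\dots,d\}$. User $i\in\{0,\dots,d\}$ holds $(X_j)_{j\ne i}$ and demands $X_i\mathbf 1\{Y=i\}$. One further user holds nothing and demands a constant, which forces $H^{\rm SI}=H_\kappa$.

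If $W$ serves all users, then
$$I(X;W)\ge I\big(X_Y;W\mid Y,(X_j)_{j\ne Y}\big)=\log q.$$

Now group $r=d+1$ copies, with $Y^{(a)}=Y+a \bmod (d+1)$ and all other datasets independent. Then $rH(X)-H(\bar X)=d\log(d+1)$. Let
$$W=\Big(Y,\ \sum_aX^{(a)}_{Y^{(a)}}\Big).$$
Each user $i\le d$ needs one term of the sum and holds the others. Hence
$$R^*\le R^{(d+1)}\le\frac{\log q}{d+1}+\log(d+1).$$

By Theorem 2, as $q\to\infty$ both $H_\kappa/R^*$ and $H^{\rm SI}/R^*$ tend to $d+1$, and $R^{(d+1)}/R^*\to1$. Here each user holds at most $d$ datasets, so the constant in Theorem 4 cannot be less than $m+1$.

The example also shows that independence is needed. Declare $Y$ and the tuples $(X_j)_{j\ne i}$ to be the datasets. Then each user holds at most one dataset and each dataset has at most one holder, but the rates are unchanged.

**Example 2 (Boolean demands).** Let $N=K$, let $X$ be uniform on $\mathbb F_2^K$, and let $S_i=X_i$. This is the binary setting of [1, Section V], with a uniform source and arbitrary $K$.

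We also compare with the bound of Unal and Wagner [11, Theorem 1], which at zero distortion reads as follows. Choose variables $U_J$ for the nonempty sets $J\subseteq[K]$, such that $U_{\mathcal D_i}$ serves user $i$, where $\mathcal D_i=\{J:i\in J\}$. Order the sets, and let $U_J^-$ denote the variables preceding $U_J$. Choose $R_J,R_J'\ge0$ with
$$R_J+R'_J\ge I(X,U_J^-;U_J),$$
$$\sum_{J\in\mathcal D}\big(H(U_J)-R'_J\big)\ge H(U_{\mathcal D}\mid U_{\mathcal D_i\setminus\mathcal D},S_i)\quad\text{for all }i\text{ and }\mathcal D\subseteq\mathcal D_i. \tag{9}$$
The bound $R_{\rm UW}$ is the infimum of $\sum_JR_J$ over all these choices.

**Proposition 1.** In this setting, all demands satisfy $H_\kappa-R^*\le K/2$. For all sufficiently large $K$ there are Boolean demands with
$$\tfrac12\big(K-\log(2K)\big)\le R^*\le R^{(2)}\le\tfrac K2,$$
$$H^{\rm SI}\ge K-\log K-2,\qquad R_{\rm UW}\ge\tfrac8{15}K-O(\sqrt K).$$
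Thus the worst-case excess over $R^*$ of either bound in (1) is $K/2-O(\log K)$.

We first prove a lower bound on $R_{\rm UW}$.

**Lemma 2.** Suppose $H(S_i)\le1$ for all $i$, and let $L$ be a uniform subset of $[K]$. Then
$$5R_{\rm UW}\ge H_\kappa-K/3+4\,\mathbb E_L H(f_L\mid S_L).$$

*Proof.* Take any feasible choice. Reorder the sets by decreasing size, let $U_{<J}$ denote the predecessors in the new order, and put
$$a_J=H(U_J)-R_J'-H(U_J\mid X,U_{<J}),\qquad R=\sum_Ja_J.$$
The conditional entropies sum to $H((U_J)_J\mid X)$ in either order. Hence $R\le\sum_JR_J$. Define
$$U=(U_J)_{|J|\ge3},\qquad b=\sum_iH(f_i\mid S_i,U),\qquad P_k=\sum_{|J|\le k}|J|\,a_J\quad(k\ge1).$$

Applying (9) to $\mathcal D=\{\{i\}\}$ gives $a_{\{i\}}\ge0$, so $P_1\ge0$. For $k\ge2$, apply (9) to $\mathcal D=\{J\ni i:|J|\le k\}$. Let $V_i$ collect the $U_J$ with $i\in J$ and $|J|\le2$. Expanding the right side of (9) in the new order and adding conditioning gives
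$$\sum_{J\in\mathcal D}a_J\ge\sum_{J\in\mathcal D,\ |J|\ge3}I(X;U_J\mid U_{<J},S_i)+I(X;V_i\mid U,S_i).$$
The last term is at least $H(f_i\mid S_i,U)$. Summing over $i$,
$$P_k\ge b+\sum_{3\le|J|\le k}\ \sum_{i\in J}I(X;U_J\mid U_{<J},S_i)\qquad(k\ge2). \tag{10}$$

We have $R=\sum_{k\ge1}P_k/(k(k+1))$. Also,
$$I(X;U_J\mid U_{<J},S_i)=I(X;U_J\mid U_{<J})-I(S_i;U_J\mid U_{<J}).$$
So (10) and (3) give
$$R\ge\frac b2+I(X;U)-\frac13\sum_iI(S_i;U)\ge H_\kappa-\frac K3-\frac b2. \tag{11}$$
Similarly, with $c_k=2^{-k}/k$,
$$\sum_J2^{-|J|}a_J=\sum_{k\ge1}(c_k-c_{k+1})P_k\ge c_2b=b/8.$$

Next fix $L$, and let $U^L$ collect the $U_J$ with $J\cap L\neq\emptyset$. For each $i\in L$, apply (9) to the sets $J$ with $\min(J\cap L)=i$. By the chain rule, the right sides sum to at least $H(U^L\mid S_L)$. Therefore
$$\sum_{J\cap L\ne\emptyset}a_J\ge H(U^L\mid S_L)-H(U^L\mid X)\ge H(f_L\mid S_L).$$
A uniform $L$ misses $J$ with probability $2^{-|J|}$. Averaging gives
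$$R\ge\mathbb E_LH(f_L\mid S_L)+b/8.$$
Adding four times this inequality to (11) proves the lemma. ∎

*Proof of Proposition 1.* Theorem 2 with $d=1$ gives $H_\kappa-R^*\le H_\kappa/2\le K/2$.

Let $\sigma$ be a uniformly random perfect matching of $\mathbb F_2^K$, viewed as an involution. Set $f_i(x)=\sigma(x)_i$. Under the coupling $\bar X=(X,\sigma(X))$,
$$\bar S_i=(X_i,\sigma(X)_i),\qquad\bar f_i=(\sigma(X)_i,X_i).$$
So a constant $W$ suffices, and $R^{(2)}\le K/2$ for every $\sigma$.

On an independent set of $G_{\rm B}$, the map $\sigma$ agrees with one of the $4^K$ maps $g(x)=(g_1(x_1),\dots,g_K(x_K))$. If the set has $2K$ points, then $\sigma$ contains $K$ of the at most $2^K$ pairs $\{x,g(x)\}$. For $K\ge4$, any $K$ given disjoint pairs lie in $\sigma$ with probability at most $2^{-K(K-1)}$. An independent set of size $2K$ therefore exists with probability at most
$$4^K\binom{2^K}{K}2^{-K(K-1)}\le\frac{8^K}{K!}\to0.$$
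Outside this event, $H_\kappa\ge K-\log(2K)$. The bounds on $H^{\rm SI}$ and $R^*$ follow from $H^{\rm SI}\ge H_\kappa-1$ and $R^*\ge H_\kappa/2$.

It remains to apply Lemma 2. Fix $L$ and $x\ne x'$. Separating the case $\sigma(x)=x'$,
$$\mathbb P\big(\sigma(x)_L=\sigma(x')_L\big)\le\frac1{2^K-1}+\frac{2^{K-|L|}}{2^K-3}\le3\cdot2^{-|L|}.$$
The expected collision probability of $T_L=(X_L,\sigma(X)_L)$ is thus at most $2^{-K}+3\cdot4^{-|L|}$. By Jensen's inequality, the nonnegative quantity $\min(K,2|L|)-H(T_L)$ has expectation at most $2$ over $\sigma$. With probability at least $1/2$, its average over $L$ is at most $4$. In that case
$$\mathbb E_LH(f_L\mid S_L)\ge\mathbb E_L\min(K-|L|,|L|)-4\ge\frac{K-\sqrt K}{2}-4.$$
For large $K$, some $\sigma$ has both properties. Lemma 2 then gives $5R_{\rm UW}\ge8K/3-O(\sqrt K)$. ∎

**Example 3 (Beyond the genie-aided and clique bounds).** Let $q=2^\ell\ge4$. Let $X_1,X_2$ be independent and uniform on $\mathbb F_q$, with $S_i=X_i$. Fix $\beta\in\mathbb F_q\setminus\mathbb F_2$, and let
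$$f_1=\operatorname{Tr}(X_1X_2),\qquad f_2=\operatorname{Tr}(\beta X_1X_2),$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Then $R_{\rm G}\le1$ and $H_\kappa\le2$. We show that $R_{\rm L}\to2$ as $q\to\infty$.

Fix $\eta\in(0,1/2)$ and put $p=1/(1-\eta)$. Norms and unmarked expectations refer to the uniform law $P$. For $c\ne0$, consider the bilinear form
$$\mathbb E\big[u_1(X_1)u_2(X_2)(-1)^{\operatorname{Tr}(cX_1X_2)}\big].$$
Its modulus is at most $\|u_1\|_1\|u_2\|_1$. By Parseval's identity, it is also at most $q^{-1/2}\|u_1\|_2\|u_2\|_2$. Riesz–Thorin interpolation bounds it by $q^{-\eta}\|u_1\|_p\|u_2\|_p$.

For any law $Q$ of $X$, put $u_i(x)=(q\,Q(X_i=x))^{1-\eta}$, so that $\|u_i\|_p=1$. Write
$$Q(f_i=z\mid X_i=x)=\tfrac12\big(1+(-1)^zb_i(x)\big),\qquad |b_i|\le1.$$
Let $\Psi=\prod_{i=1}^2u_i(X_i)\,Q(f_i\mid X_i)$. Expanding the product and using $c=1,\beta,1+\beta$ gives $\mathbb E\Psi\le(1+3q^{-\eta})/4$.

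Jensen's inequality gives $\mathbb E_Q\log\Psi-D(Q\|P)\le\log\mathbb E\Psi$. Take $Q$ to be the law of $X$ given $U$, and average over $U$:
$$I(X;U)-(1-\eta)\sum_iI(X_i;U)+\sum_iH(f_i\mid X_i,U)\ge2-\log(1+3q^{-\eta}).$$
If $U$ attains $R_{\rm L}$, then (4) and $\rho\le1$ bound the left side by $(1+\eta)R_{\rm L}$. Let $q\to\infty$ and then $\eta\to0$.

Thus $R_{\rm L}$, $R^*$ and $H_\kappa$ all tend to two bits. The genie-aided and regularized clique-entropy converses give at most one bit.

## VII. Conclusion

For independent datasets, the entropy of the broadcast graph determines the optimal NFCB rate within a factor $\min\{d+1,8^m\}$, where $d$ bounds the number of holders of a dataset and $m$ bounds the number of datasets per user. This holds for any number of users and arbitrary demands. The factor $d+1$ is sharp, and the grouping scheme attains this gain asymptotically on suitable instances. For every source, the regularized clique entropy equals the genie-aided bound.

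These results do not determine $R^*$ exactly in general. The best constant in Theorem 4 lies between $m+1$ and $8^m$, and we have not found its growth rate. We have shown that $R^{(2)}$ can be smaller than $R_{\rm UW}$, but we do not claim this for every instance.
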